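\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Costa's Entropy Power Inequality Beyond Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Z$ be independent real random variables. When $Z$ is Gaussian, Costa's entropy power inequality asserts that $e^{2h(X+\sqrt{t}Z)}$ is a concave function of $t>0$ for every $X$ that makes these entropies finite. We ask which other noises $Z$ have this property. We show that Student's $t$ noise with $\nu$ degrees of freedom has it if and only if $\nu\le 2$. In particular, Costa's inequality holds without any change for Cauchy noise. In the opposite direction, we show that a nonconstant noise which has the property and a finite moment of some order greater than two must be Gaussian. The Student law with $\nu=2$ shows that the number two cannot be lowered. The same results hold for the concavity of $h(\sqrt{t}X+\sqrt{1-t}Z)$, and the positive result extends to noise vectors with independent Student coordinates. We also prove that the mutual information of the scalar Student channel, when finite, is concave in the signal-to-noise ratio for every $\nu>0$ and every input.
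\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} differential entropy, the entropy power and the Fisher information of a random variable $X$ with density $g$ are
\begin{equation*}
h(X):=-\int g\log g \dd x,\qquad N(X):=e^{2h(X)},\qquad J(X):=\int \frac{(g')^2}{g}\dd x .
\end{equation*}
The entropy power inequality (EPI) of Shannon and Stam \cite{Shannon,Stam} says that $N$ is superadditive on independent sums. Costa \cite{Costa} found that more is true when one summand $Z$ is Gaussian: $N(X+\sqrt tZ)$ is concave in $t$, whatever the law of $X$. Shorter proofs are due to Dembo \cite{Dembo}, Villani \cite{Villani} and Rioul \cite{Rioul}.

Cheng and Geng \cite{CG} determined the signs of the third and fourth derivatives of $h(X+\sqrt tZ)$. Their conjecture that the signs alternate at all orders was disproved by Gu and Sellke \cite{GS}. They also showed that Costa's EPI is equivalent to the concavity of $h(\sqrt tX+\sqrt{1-t}Z)$ for all $X$. Their proof of the equivalence is a scaling argument in which the law of $Z$ plays no essential part. This suggests the question of the present paper: \emph{for which noises $Z$ do these two statements hold for every input $X$?}

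Costa's EPI has been extended in several directions. Savar\'e and Toscani \cite{ST} treated R\'enyi entropies along nonlinear diffusions, and Tamanini \cite{Tamanini} treated entropic interpolations. Courtade \cite{Courtade} obtained a generalization with three summands, one of which is Gaussian. For two non-Gaussian summands, the closest result is that of Eskenazis and Gavalakis \cite{EG}: $h(\sqrt tX+\sqrt{1-t}Z)$ is concave when \emph{both} $X$ and $Z$ are scale mixtures of centered Gaussians. Ball, Nayar and Tkocz \cite{BNT} conjectured this concavity for identically distributed log-concave summands, and Luo \cite{Luo} constructed counterexamples close to the Gaussian. To our knowledge, no non-Gaussian noise was known for which concavity holds with an arbitrary input, and no converse to Costa's EPI was known.

In this paper, we give both. Student's $t$ noise with at most two degrees of freedom, which includes Cauchy noise, satisfies Costa's EPI for every input with finite output entropy. Among nonconstant noises with a finite moment of some order greater than two, only the Gaussian does. Since the Gaussian is the limit of rescaled Student laws as $\nu\to\infty$, the inequality holds for $0<\nu\le2$, fails for $2<\nu<\infty$, and holds again in the limit.

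Section~\ref{sec:main} states the results. Sections~\ref{sec:pre} and~\ref{sec:signed} develop the calculus of the Student channel. The three theorems are proved in Sections~\ref{sec:pf1}--\ref{sec:pf3}. Section~\ref{sec:cov} treats $h(\sqrt tX+\sqrt{1-t}Z)$, Section~\ref{sec:further} treats random vectors and open questions, and Section~\ref{sec:concl} concludes. The longer computations are in the Appendix.

\section{The Costa noises}\label{sec:main}
Throughout, $X$ and $Z$ are independent, and $X$ need not have a density.

\begin{Definition}
A nonconstant random variable $Z$ is a \emph{Costa noise} if $N(X+\sqrt tZ)$ is concave in $t>0$ for every $X$ such that $h(X+\sqrt tZ)$ is finite for all $t>0$.
\end{Definition}

The property is unaffected by shifting or rescaling $Z$. We therefore take the Student law with $\nu>0$ degrees of freedom to be the one with density
\begin{equation*}
k(x)=c_\nu(1+x^2)^{-(\nu+1)/2}.
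\end{equation*}
It has finite absolute moments exactly of the positive orders below $\nu$. The case $\nu=1$ is the Cauchy law. Our main results are the next two theorems.

\begin{Theorem}\label{thm:student}
Let $Z$ be Student with $0<\nu\le2$, and let $h(X+Z)<\infty$. Then for $t>0$,
\begin{equation*}
\frac{\mathrm d^2}{\mathrm dt^2}N(X+\sqrt tZ)\le0 .
\end{equation*}
The inequality is strict unless $X$ is almost surely constant.
\end{Theorem}

\begin{Theorem}\label{thm:converse}
Let $Z$ be nonconstant, with $\E|Z|^q<\infty$ for some $q>2$. Suppose that $N(X+\sqrt tZ)$ is concave in $t>0$ for every $X$ with finite variance and a smooth, positive, bounded density. Then $Z$ is Gaussian.
\end{Theorem}

No density or symmetry of $Z$ is assumed in Theorem~\ref{thm:converse}. The two theorems together give the following.

\begin{Corollary}\label{cor:iff}
A Student random variable is a Costa noise if and only if $\nu\le2$. Theorem~\ref{thm:converse} becomes false if one assumes only that $\E|Z|^q<\infty$ for all $0<q<2$.
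\end{Corollary}

For Gaussian noise, Costa's EPI implies that mutual information is concave in the signal-to-noise ratio; see also \cite{GSV}. This weaker property holds in the whole Student family.

\begin{Theorem}\label{thm:snr}
Let $Z$ be Student with any $\nu>0$, and let $h(X+Z)<\infty$. Then $I(X;\sqrt tX+Z)$ is concave in $t>0$.
\end{Theorem}

\section{Preliminaries}\label{sec:pre}
In Sections~\ref{sec:pre}--\ref{sec:pf1}, $Z$ is Student and $h(X+Z)<\infty$. The restriction $\nu\le2$ is not needed until Section~\ref{sec:pf1}.

\underline{Notation}: Put $p=(\nu+1)/2$, $m=\nu-1$ and $s=\sqrt t=e^r$. The density of $Y=X+sZ$ is
\begin{equation*}
f(y,r)=\E\,k_r(y-X),\qquad k_r(x)=c_\nu s^\nu(s^2+x^2)^{-p}.
\end{equation*}
We use the operators $D=\frac{\p}{\p r}$ and $\p=s\frac{\p}{\p y}$, which satisfy $D\p=\p D+\p$. A prime on a function of $r$ means $D$. We write $\av F=\int Ff\dd y$ and
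\begin{equation*}
a=\p\log f,\qquad b=D\log f,\qquad G_1=\av{a^2},\qquad G_2=\av{b^2},\qquad G=G_1+G_2 .
\end{equation*}
Thus $G_1=s^2J(Y)$, and $G_2$ is the Fisher information of $Y$ about the parameter $r$. Finally,
\begin{equation*}
H(r)=h(X+e^rZ),\qquad u=H',\qquad W=\nu-G .
\end{equation*}

\subsection{Properties of $f(y,r)$}
Let $\zeta=(y-x)/s$ and $\omega=(\zeta-i)/(\zeta+i)$, a complex number of modulus one. Direct differentiation gives
\begin{equation}\label{eq:omega}
(D+i\p)\log k_r(y-x)=p\omega+\frac m2,\qquad D\omega=\frac{\omega^2-1}{2},\qquad i\p\omega=\frac{(1-\omega)^2}{2}.
\end{equation}

\begin{Proposition}\label{prop:reg}
Each derivative of $\log f$ of positive order formed from $D$ and $\p$ is bounded, uniformly in $y$, $r$ and the law of $X$. If $F$ is a polynomial in these derivatives, then
\begin{equation}\label{eq:rules}
\av{\p F+aF}=0,\qquad \av F'=\av{DF+bF}.
\end{equation}
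In particular $\av a=\av b=0$. The function $H$ is finite and smooth, and may be differentiated under the integral sign.
\end{Proposition}
\begin{IEEEproof}
By \eqref{eq:omega}, each derivative of $k_r$ is $k_r$ times a polynomial in $\omega$ and $\bar\omega$. Hence each derivative of $f$ is bounded in absolute value by a constant times $f$, which gives the first claim. In particular $|\log f(y,r)-\log f(y,0)|\le C|r|$. Since $f(\cdot,0)$ is bounded and has finite entropy, $f(\cdot,0)(1+|\log f(\cdot,0)|)$ is integrable. Locally in $r$, a multiple of this function dominates any given derivative of $Ff$ or $f\log f$. This justifies differentiation under the integral, and shows that $y$-derivatives integrate to zero.
\end{IEEEproof}

Let $\hat\omega=\E[\omega\mid Y=y]$ and $v=1-|\hat\omega|^2=\E[|\omega-\hat\omega|^2\mid Y=y]$. Averaging the first identity in \eqref{eq:omega} gives $p\hat\omega=b-\frac m2+ia$. Since $p^2-m^2/4=\nu$,
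\begin{equation}\label{eq:v}
p^2v=\nu+mb-a^2-b^2,\qquad W=p^2\av v .
\end{equation}
So $W/p^2$ is the minimum mean square error in estimating $\omega$ from $Y$. The posterior law of $X$ is equivalent to its prior, and $x\mapsto\omega$ is injective. Therefore $0<G\le\nu$, and $G<\nu$ unless $X$ is constant.

\subsection{The extension equation}
The heat equation is replaced by
\begin{equation}\label{eq:pde}
D^2f-\nu Df+\p^2f=0 .
\end{equation}
This is the extension equation of Caffarelli and Silvestre \cite{CS}, whose Poisson kernel is $k_r$. To check it, note that by \eqref{eq:omega} the left side for $k_r$, divided by $k_r$, equals
$p(\operatorname{Re}\omega-1)+|p\omega+\frac m2|^2-\nu(p\operatorname{Re}\omega+\frac m2)=0$.
With $K:=\p a+a^2+b^2-mb$, the commutation rule and \eqref{eq:pde} read
\begin{equation}\label{eq:DaDb}
Da=\p b+a,\qquad Db=b-K .
\end{equation}

\subsection{A de Bruijn identity}
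We shall often use the following observation.

\begin{Lemma}\label{lem:ode}
Let $\lambda>0$, and let $F$ be a bounded $C^1$ function on $\mathbb R$. If $\lambda F-F'\ge0$, then $F\ge0$. If $\lambda F-F'>0$, then $F>0$.
\end{Lemma}
\begin{IEEEproof}
The function $e^{-\lambda r}F(r)$ is nonincreasing (respectively, strictly decreasing) and tends to $0$ as $r\to\infty$.
\end{IEEEproof}

\begin{Lemma}\label{lem:bruijn}
We have
\begin{equation}\label{eq:bruijn}
u'=\nu u-G,\qquad u(r)=\int_0^\infty e^{-\nu x}G(r+x)\dd x\in(0,1].
\end{equation}
\end{Lemma}
Identities like the first one are known for the Cauchy channel and for other channels governed by second order equations \cite{Johnson,TZB}.
\begin{IEEEproof}
By \eqref{eq:pde}, $(D^2-\nu D+\p^2)(f\log f)=f(a^2+b^2)$. Integrating in $y$ gives the first identity. Hence the second holds up to a term $Ce^{\nu r}$. If $Z_1$ is an independent copy of $Z$, data processing gives
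\begin{equation*}
r+h(Z)\le H(r)\le h(X+Z_1+e^rZ)\le h(X+Z_1)+h(Z_1+e^rZ)-h(Z_1).
\end{equation*}
For $r\ge0$ we have $h(Z_1+e^rZ)\le r-\E\log k(Z+e^{-r}Z_1)\le r+O(1)$. So $H$ grows linearly, and $C=0$.
\end{IEEEproof}

Since $t=e^{2r}$, the chain rule gives
\begin{equation}\label{eq:goal}
\frac{\mathrm d^2}{\mathrm dt^2}N(X+\sqrt tZ)=\frac{N(Y)}{2t^2}\bigl(u'-2u(1-u)\bigr).
\end{equation}
Unlike in the Gaussian case, $u(r)$ depends on the Fisher informations at all larger noise levels. To bound \eqref{eq:goal}, we must limit how fast $G$ can grow.

\section{Signed representations}\label{sec:signed}
We use two expressions for $G''$. The first is a family of sums of squares with free coefficients, in the manner of \cite{CG}. The second is adapted to the posterior law of $\omega$. Both come from a Bochner computation, as in the $\Gamma_2$ calculus \cite{BGL}.

\begin{Lemma}\label{lem:sos}
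Let $P=2G_1-G_1'$ and $\mathcal SG=G''-(\nu+4)G'+(2\nu+4)G$. Then $P\ge0$, and for all real $j,\ell$,
\begin{align}
\tfrac12\mathcal SG={}&\av{\bigl(\p a+G_1-(2\ell-j)b\bigr)^2+2(\p b+\ell a)^2+(K-G_2-jb)^2}+4(\ell-j)P+G_1^2+G_2^2\notag\\
&-2jG'+(4j-2\ell^2)G_1+\bigl[(2\nu+2)j-j^2-(2\ell-j)^2-m\bigr]G_2 .\label{eq:sos1}
\end{align}
Moreover, with $\Xi=p\hat\omega^2+p(p+1)\E[(\omega-\hat\omega)^2\mid Y=y]$,
\begin{equation}\label{eq:sos2}
G''-\nu G'+(\nu+1)G=\av{(\nu-p^2v)^2+|\Xi|^2}-\frac{m^2}{4}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
This is done in Appendix~\ref{app:sos}.
\end{IEEEproof}

\begin{Lemma}\label{lem:growth}
Let $\kappa=G'/G$, $\theta=G_2/G\in[0,1]$ and $\rho=(\nu+5)/(\nu+1)$. Then
\begin{align}
\kappa'&\ge G+\nu(\kappa-2)-2m\theta(\kappa-1)+m^2\theta^2,\label{eq:A}\\
\kappa'&\ge G+(\kappa-\nu)(\kappa-2\nu)\qquad\text{if }\nu\ge1\text{ and }\kappa\ge\nu+1,\label{eq:B}
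\end{align}
and
\begin{equation}\label{eq:C}
G''-\nu G'+(2\nu+4)W\ge(1+\rho^2)W^2-(\rho W-p)_+^2 .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
We have $\mathcal SG/G=\kappa'+(\kappa-2)^2-\nu(\kappa-2)$ and $2(G_1^2+G_2^2)\ge G^2$. So for $\ell\ge j$, \eqref{eq:sos1} gives
\begin{equation*}
\kappa'\ge G+\nu(\kappa-2)-(\kappa-2)^2-4j\kappa+(1-\theta)A_1+\theta A_2,
\end{equation*}
where $A_1=8j-4\ell^2$ and $A_2=(4\nu+4)j-2j^2-2(2\ell-j)^2-2m$. The choice $\ell=j=(2-\kappa+m\theta)/2$ yields \eqref{eq:A}.

For \eqref{eq:B}, take $j=\nu+1-\kappa\le0$ and $\ell=j/2\ge j$. Then $A_1-A_2=j^2-4mj+2m\ge0$. Replacing $A_1$ by $A_2$, we get
\begin{equation*}
\kappa'\ge G+\nu(\kappa-2)-(\kappa-2)^2+2(\kappa-\nu-1)^2-2m=G+(\kappa-\nu)(\kappa-2\nu).
\end{equation*}

For \eqref{eq:C}, note that $\rho=(p+2)/p$. The triangle inequality gives $|\Xi|\ge p(1-v)-p(p+1)v=p-\rho p^2v$. By \eqref{eq:v} and Jensen's inequality, the right side of \eqref{eq:sos2} is at least
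\begin{equation*}
G^2+(p-\rho W)^2-(\rho W-p)_+^2-m^2/4 .
\end{equation*}
Now substitute $G=\nu-W$, $p^2-m^2/4=\nu$ and $2p\rho=\nu+5$.
\end{IEEEproof}

\section{Proof to Theorem~\ref{thm:student}}\label{sec:pf1}
Let $0<\nu\le2$. If $N$ were affine in $t$, then by \eqref{eq:bruijn} and \eqref{eq:goal} we would have $u'=2u(1-u)$ and $G=Q(u)$, where
\begin{equation*}
Q(z):=\nu z-2z(1-z)=z(2z-2+\nu).
\end{equation*}
We compare $G$ with this borderline case. The function $Q$ maps $(1-\nu/2,1)$ increasingly onto $(0,\nu)$. Define a positive function $\Phi$ on $(0,\nu)$ by
\begin{equation*}
\Phi(Q(z))=2z(1-z)Q'(z).
\end{equation*}
As $g\to\nu$, we have $\Phi(g)\to0$ and $\Phi'(g)\to-2$. The proof rests on three elementary properties of $\Phi$.

\begin{Lemma}\label{lem:barrier}
For $0<g<\nu$, put $\kappa=\Phi(g)/g$ and $\Gamma=\kappa^2-\Phi(g)\Phi'(g)/g$. Then
\begin{itemize}
\item[(i)] $\Gamma>0$ and $\Gamma\ge\kappa(4-\kappa)/2$;
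\item[(ii)] $g\ge\nu(1-\kappa/4)^2$ if $\kappa\le4$;
\item[(iii)] $\Phi(g)\Phi'(g)-\nu\Phi(g)+(2\nu+4)(\nu-g)<\bigl(1+\frac{37}{40}\rho^2\bigr)(\nu-g)^2$.
\end{itemize}
\end{Lemma}
\begin{IEEEproof}
This is done in Appendix~\ref{app:barrier}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:student}]
If $X$ is constant, then $N(X+\sqrt tZ)=tN(Z)$. Otherwise $0<G<\nu$. We shall show that $G'<\Phi(G)$ everywhere, and deduce the theorem from this.

\emph{Step 1: at every $r$ where $\Phi(G)\le G$,}
\begin{equation}\label{eq:step1}
G''-\nu G'>\Phi(G)\Phi'(G)-\nu\Phi(G).
\end{equation}
By Lemma~\ref{lem:barrier}(ii), $G\ge9\nu/16$, so $W\le7\nu/16$. Since $(3\nu-5)^2\ge0$,
\begin{equation*}
\frac p\rho=\frac{(\nu+1)^2}{2(\nu+5)}\ge\frac{8\nu}{25}\ge\frac{128}{175}W .
\end{equation*}
Hence $(\rho W-p)_+^2\le(\frac{47}{175})^2\rho^2W^2\le\frac3{40}\rho^2W^2$. Now \eqref{eq:C} and Lemma~\ref{lem:barrier}(iii) give \eqref{eq:step1}.

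\emph{Step 2: at every $r$ where $G'=\Phi(G)$, we have $G''>\Phi(G)\Phi'(G)$.}
At such a point the numbers $\kappa$ of Lemmas~\ref{lem:growth} and~\ref{lem:barrier} agree. Since $\kappa'=G''/G-\kappa^2$, the claim is that $\kappa'+\Gamma>0$. If $\kappa\le1$, it follows from Step 1. For $\kappa>1$ there are four cases. Note that $\Gamma\ge3/2$ when $1\le\kappa\le3$.

(a) $\nu\le1$. Here $m\le0$, so \eqref{eq:A} gives $\kappa'>\nu(\kappa-2)$. The right side is nonnegative if $\kappa\ge2$, and exceeds $-1>-\Gamma$ if $1<\kappa<2$.

(b) $\nu>1$ and $\kappa\le\nu$. In \eqref{eq:A} we have $-2m\theta(\kappa-1)+m^2\theta^2\ge-(\kappa-1)^2$. With Lemma~\ref{lem:barrier}(i) and (ii),
\begin{equation*}
\kappa'+\Gamma\ge\nu\Bigl(\frac{\kappa^2}{16}+\frac\kappa2-1\Bigr)+\Bigl(4\kappa-\frac32\kappa^2-1\Bigr).
\end{equation*}
For $1\le\kappa\le2$ the first term is at least $-7\nu/16\ge-7/8$. The second is concave, with values $3/2$ and $1$ at the endpoints. So the sum is positive.

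(c) $\nu>1$ and $\nu<\kappa\le\nu+1$. Since $0<m<\kappa-1$, the right side of \eqref{eq:A} is smallest at $\theta=1$. This gives $\kappa'>(2-\nu)(\kappa-\nu)-1\ge-1>-\Gamma$.

(d) $\nu>1$ and $\kappa>\nu+1$. If $\kappa\ge2\nu$, then \eqref{eq:B} gives $\kappa'>0$. Otherwise $0<\kappa-\nu<\kappa/2$ and $0<2\nu-\kappa\le4-\kappa$, so \eqref{eq:B} gives $\kappa'>-\kappa(4-\kappa)/2\ge-\Gamma$.

\emph{Step 3: $G'<\Phi(G)$ everywhere.}
Let $F=G'-\Phi(G)$. By Step 2, $F'>0$ at every zero of $F$. Suppose that $F(r_0)\ge0$. Then $F>0$ on $(r_0,\infty)$. So $G$ increases there, and it tends to $\nu$ because $\Phi$ is continuous and positive on $(0,\nu)$. For large $r$ we thus have $\Phi(G)\le G$ and $\Phi'(G)<0$, and \eqref{eq:step1} gives
\begin{equation*}
F'=G''-\Phi'(G)G'>(\nu-\Phi'(G))F>0 .
\end{equation*}
Hence $G'>F$ stays above a positive constant for large $r$. This contradicts $G<\nu$.

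\emph{Step 4: conclusion.}
Define $z(r)\in(1-\nu/2,1)$ by $Q(z)=G$. Step 3 says that $z'<2z(1-z)$, that is,
\begin{equation*}
\nu z-z'>Q(z)=G=\nu u-u' .
\end{equation*}
By Lemma~\ref{lem:ode}, $z>u$. The function $Q$ is nonpositive on $[0,1-\nu/2]$ and increasing afterwards, so $Q(u)<Q(z)$. Therefore
\begin{equation*}
u'=\nu u-Q(z)<\nu u-Q(u)=2u(1-u),
\end{equation*}
and \eqref{eq:goal} finishes the proof.
\end{IEEEproof}

\section{Proof to Theorem~\ref{thm:converse}}\label{sec:pf2}
The notation of Sections~\ref{sec:pre}--\ref{sec:pf1} is not used here. Normalize $\E Z=0$ and $\E Z^2=1$. Let $X_0$ be standard Gaussian, with density $\varphi$. Call a density $g$ \emph{regular} if $g\le2\varphi$ and $\log(g/\varphi)$ is smooth and bounded, with each of its derivatives bounded. For independent $X$ and $U$, put
\begin{equation*}
\Lambda(X,U)=h(X+U)-h(X)-\tfrac12\log\bigl(1+J(X)\operatorname{Var}U\bigr).
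\end{equation*}

Let $X$ have a regular density $e^{-V}$. Since $V''$ is bounded and $\E V''(X)=J(X)$, Gibbs' inequality and Taylor's formula give
\begin{equation*}
h(X)\le h(X+\sqrt tZ)\le\E V(X+\sqrt tZ)=h(X)+\tfrac t2J(X)+o(t)\qquad(t\to0).
\end{equation*}
If $N(X+\sqrt tZ)$ is concave, it follows that $N(X+\sqrt tZ)\le N(X)(1+tJ(X))$ for all $t>0$. So the hypothesis of Theorem~\ref{thm:converse} implies
\begin{equation}\label{eq:tangent}
\Lambda(X,\eps Z)\le0\quad\text{for all }\eps>0\text{ and all }X\text{ with a regular density}.
\end{equation}

For non-Gaussian $Z$ we violate \eqref{eq:tangent} in one of two ways. If a moment of sufficiently low order differs from its Gaussian value, we perturb $\varphi$ slightly. Perturbations of this kind appear in \cite{AZ,MNT,Luo}. Otherwise $Z$ has a heavy tail, and we cut off the tails of $\varphi$, so that large values of the noise land where the input has almost no mass. We need two lemmas.

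\begin{Lemma}\label{lem:expand}
Fix $k\ge3$. Let $X$ have a regular density $g$, put $\xi_j=g^{(j)}/g$, and let $U$ be centered with all moments finite. Then
\begin{equation*}
\Bigl|h(X+U)-h(X)-\sum_\lambda c_\lambda(g)\prod_i\E U^{\lambda_i}\Bigr|\le C_k(\E U^{2k})^{1/2}\Bigl(1+\max_{j\le k}\E\,\xi_j(X)^{2k}\Bigr).
\end{equation*}
The sum is over the partitions $\lambda$ of $2,\dots,k-1$ into parts $\lambda_i\ge2$. Each $c_\lambda(g)$ is the expectation of a fixed polynomial in $\xi_1(X),\dots,\xi_k(X)$. For partitions with one part,
\begin{equation*}
c_{(j)}(g)=\frac{(-1)^{j+1}}{j!}\int g^{(j)}\log g\dd x,\qquad\text{in particular}\quad c_{(2)}(g)=\tfrac12J(X).
\end{equation*}
\end{Lemma}

\begin{Lemma}\label{lem:peak}
Let $\beta=\sup\{q:\E|Z|^q<\infty\}$, and suppose that $2<\mu<\beta<\mu'<\infty$. There are arbitrarily large $R$ such that
\begin{equation*}
\Prob(|Z|>R)\ge\frac{\mu-2}{2}R^{-\mu'},\qquad \E[Z^2;|Z|>R]\le\frac{\mu}{\mu-2}R^2\,\Prob(|Z|>R).
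\end{equation*}
\end{Lemma}
The proofs are in Appendices~\ref{app:expand} and~\ref{app:peak}. Lemma~\ref{lem:peak} is a version of the classical selection of P\'olya peaks.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $\beta\in(2,\infty]$ be the supremum defined in Lemma~\ref{lem:peak}. Let $n\ge3$ be the least integer below $\beta$ with $\E Z^n\ne\E X_0^n$, and put $n=\infty$ if there is none. If $\beta=n=\infty$, then $Z$ is Gaussian, since the Gaussian law is determined by its moments. In all other cases we contradict \eqref{eq:tangent}. Asymptotic notation refers to $\eps\to0$.

\emph{Truncation.} Let $2<\mu<\mu_1<\beta$, where $\mu$ will be chosen later, and put $\eta=1-\mu/\mu_1$. Let $B=\{|\eps Z|>\eps^\eta\}$ and $\pi=\Prob(B)$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\E[|\eps Z|^j;B]=O(\eps^\mu)\qquad(0\le j\le\mu_1).
\end{equation}
Let $U$ be obtained by conditioning $\eps Z$ on $B^c$ and then subtracting the mean, which is $O(\eps^\mu)$. For small $\eps$ we have $|U|\le2\eps^\eta\le1$, and
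\begin{equation}\label{eq:moments}
\E U^j=\eps^j\E Z^j+O(\eps^\mu)\quad(j\le\mu_1),\qquad \sup_{j\ge\mu_1}\E|U|^j=O(\eps^\mu).
\end{equation}
Put $\sigma^2=\E U^2$, let $U^*\sim\mathcal N(0,\sigma^2)$, and let $\Delta_j=\E U^j-\E(U^*)^j$. By \eqref{eq:moments}, $\Delta_j=O(\eps^\mu)$ for $j<n$, and $\Delta_j=O(\eps^{\min(j,\mu)})$ for every fixed $j$.

The quantity $-\Lambda(X_0,U)$ is the relative entropy of $X_0+U$ with respect to $X_0+U^*$. It is at most the $\chi^2$-divergence, and the density of $X_0+U^*$ is at least $\varphi/\sqrt{1+\sigma^2}$. Using $\int\varphi(y-x)\varphi(y-x')\varphi(y)^{-1}\dd y=e^{xx'}$, we obtain
\begin{equation}\label{eq:gauss}
0\le-\Lambda(X_0,U)\le\sqrt{1+\sigma^2}\sum_{j\ge3}\frac{\Delta_j^2}{j!}=O\bigl(\eps^{2\min(n,\mu)}\bigr).
\end{equation}
The tail of the series is controlled by \eqref{eq:moments} and $(\E(U^*)^j)^2\le j!\,\sigma^{2j}$.

\smallskip
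\emph{Case 1: $n<\infty$ and $2n\le\beta$.} Choose $\mu\in(2n-1,\beta)$. Then $\Delta_n=d\eps^n+O(\eps^\mu)$ with $d\ne0$. For a smooth, compactly supported $\psi$ with $\int\varphi\psi=0$, let $X_\tau$ have density $g_\tau=\varphi(1+\tau\psi)$. This is regular for small $\tau$, and each $c_\lambda(g_\tau)$ is smooth in $\tau$. Since $\log\varphi$ is quadratic and $n\ge3$,
\begin{equation*}
\frac{\mathrm d}{\mathrm d\tau}c_{(n)}(g_\tau)\Big|_{\tau=0}=\frac{(-1)^{n+1}}{n!}\int\varphi^{(n)}\psi\dd x .
\end{equation*}
As $\varphi$ and $\varphi^{(n)}$ are linearly independent, we can choose $\psi$ to make this equal to $1/d$. Now take $\tau=\eps^{n-1}$.

Let $\Theta(\tau)=h(X_\tau+U)-h(X_\tau+U^*)$. Apply Lemma~\ref{lem:expand} to $U$ and to $U^*$, with $\eta k>2n$. For $\lambda\ne(n)$, their products of moments differ by $O(\eps^{n+1})$. Hence
\begin{equation*}
\Theta(\tau)-\Theta(0)=\Delta_n\bigl(\tau/d+O(\tau^2)\bigr)+O(\tau\eps^{n+1})+O(\eps^{2n})=\eps^{2n-1}+O(\eps^{2n}).
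\end{equation*}
By \eqref{eq:gauss}, $\Theta(0)=\Lambda(X_0,U)=O(\eps^{2n})$.

The function $J(X_\tau)-N(X_0)/N(X_\tau)$ is smooth in $\tau$ and vanishes at $0$. It is nonnegative by Stam's inequality $N(X)J(X)\ge N(X_0)$ \cite{Stam}, so it is $O(\tau^2)$. The EPI gives $N(X_\tau+U^*)\ge N(X_\tau)+\sigma^2N(X_0)$. Thus $\Lambda(X_\tau,U^*)\ge-O(\sigma^2\tau^2)$, and
\begin{equation*}
\Lambda(X_\tau,U)=\Theta(\tau)+\Lambda(X_\tau,U^*)\ge\eps^{2n-1}-O(\eps^{2n}).
\end{equation*}
Finally, conditioning on whether $B$ occurs gives $h(X_\tau+\eps Z)\ge(1-\pi)h(X_\tau+U)+\pi h(X_\tau)$. Both $\pi$ and $\sigma^2-\eps^2$ are $O(\eps^\mu)$. So $\Lambda(X_\tau,\eps Z)\ge\eps^{2n-1}(1-o(1))$, which contradicts \eqref{eq:tangent}.

\smallskip
\emph{Case 2: $\beta<\infty$ and $2n>\beta$.} Put $\gamma=\frac14\min(1,\beta-2)$ and $L=\log(1/\eps)$, and let $\mu\in(\beta-\gamma,\beta)$. Below, $\delta$ is a positive constant which may decrease from line to line. It depends only on $\beta$ and $n$, and \emph{not on $\mu$}. The implied constants and the exponents $C$ may depend on $\mu$. Define $0<x_1<x_2<x_3$ by
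\begin{equation*}
\tfrac12x_1^2=(\beta-2-2\gamma)L,\qquad \tfrac12x_2^2=(\beta-2-\gamma)L,\qquad \tfrac12x_3^2=(\beta-1)L .
\end{equation*}
Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $X$ have the even density
\begin{equation*}
g(x)=A^{-1}\varphi(x)\exp\bigl(-\beta L\,\chi(|x|-x_1)\bigr).
\end{equation*}
The normalizing constant satisfies $0\le1-A\le\Prob(|X_0|>x_1)\le\eps^{\beta-2-2\gamma}$, so $g$ is regular for small $\eps$. The ratios $\xi_j$ agree with those of $\varphi$ on $[-x_1,x_1]$, and are $O(L^C(1+|x|)^C)$ everywhere. Hence $h(X)$, $J(X)$, $\E X^2$ and each $c_\lambda(g)$ differ from their Gaussian values by
\begin{equation}\label{eq:close}
O(\eps^{\beta-2-2\gamma}L^C),\qquad\text{where }\beta-2-2\gamma\ge2\gamma .
\end{equation}

\emph{Small values of the noise.} Apply Lemma~\ref{lem:expand} to $X$ and to $X_0$, with $\eta k>\beta+1$. In $\Lambda(X,U)-\Lambda(X_0,U)$, the terms with $\lambda=(2)$ cancel against the logarithms up to $O(\sigma^4|J(X)-1|)$. Every other product of moments is $O(\eps^{\min(3,\mu)})=O(\eps^{2+3\gamma})$. By \eqref{eq:close}, the difference is $O(\eps^{\beta+\gamma}L^C)$. Since $2n>\beta$ and $2\mu>\beta+1$, \eqref{eq:gauss} gives
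\begin{equation}\label{eq:small}
\Lambda(X,U)\ge-O(\eps^{\beta+\delta}).
\end{equation}
The same expansion shows that $h(X+U)-h(X)=O(\eps^2)$.

\emph{Large values of the noise.} The density $f$ of $X+\eps Z$ satisfies $f\le\sup g\le1$ and $f(y)\le\E[g(y-\eps Z);B^c]+\pi$. For $|y|\le x_3$, the first term is at most
\begin{equation*}
A^{-1}\varphi(y)\E[e^{y\eps Z};B^c]\le A^{-1}\varphi(y)(1+2\eps x_3),
\end{equation*}
and $\pi/\varphi(y)=O(\eps^{3/4})$. For $|y|\ge x_1+2$, the first term is at most $\eps^\beta$. Thus
\begin{equation}\label{eq:fbounds}
f(y)\le(1+O(\eps^\delta))\varphi(y)\quad(|y|\le x_3),\qquad f(y)=O(\eps^\mu)\quad(|y|\ge x_1+2).
\end{equation}
Let $\Psi(x)=-\E\log f(X+x)-h(X)$. If $|x|\le x_2$, then $|X+x|>x_3$ forces $|X|>x_3-x_2$, which is a fixed multiple of $\sqrt L$. This event contributes $O(\eps^\delta)$ to $-\E\log\varphi(X+x)$. If $|x|>x_2$, then $|X+x|\ge x_1+2$ with probability $1-o(1)$. Using $f\le1$, \eqref{eq:close} and \eqref{eq:fbounds}, we get, uniformly in $x$,
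\begin{equation}\label{eq:large}
\Psi(x)\ge\tfrac12x^2-O(\eps^\delta)\quad(|x|\le x_2),\qquad \Psi(x)\ge(\mu-o(1))L\quad(|x|>x_2).
\end{equation}

\emph{Combination.} Split $-\E\log f(X+\eps Z)$ according to $B$, and apply Gibbs' inequality on $B^c$:
\begin{equation*}
h(X+\eps Z)-h(X)\ge(1-\pi)\bigl(h(X+U)-h(X)\bigr)+\E[\Psi(\eps Z);B].
\end{equation*}
Also $\sigma^2\ge\eps^2-\E[\eps^2Z^2;B]-O(\eps^{2\mu})$ and $J(X)=1+O(\eps^\delta)$. With \eqref{eq:markov}, this gives
\begin{equation*}
\tfrac12\log(1+\eps^2J(X))\le\tfrac12\log(1+\sigma^2J(X))+\tfrac12\E[\eps^2Z^2;B]+O(\eps^{\mu+\delta}).
\end{equation*}
Subtract, and use \eqref{eq:small} and \eqref{eq:large}. With $R=x_2/\eps$,
\begin{equation}\label{eq:final}
\Lambda(X,\eps Z)\ge\E\bigl[(\mu-o(1))L-\tfrac12\eps^2Z^2;\,|Z|>R\bigr]-O(\eps^{\mu+\delta}).
\end{equation}
Now fix $\mu$ so close to $\beta$ that $\mu':=\mu+\delta/2>\beta$. Let $\eps\to0$ along a sequence for which $R$ is as in Lemma~\ref{lem:peak}. Since $\frac12\eps^2R^2=(\beta-2-\gamma)L$, the expectation in \eqref{eq:final} is at least
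\begin{equation*}
\mu L\,\Prob(|Z|>R)\Bigl(1-\frac{\beta-2-\gamma}{\mu-2}-o(1)\Bigr).
\end{equation*}
The last factor has a positive limit because $\mu>\beta-\gamma$, and $\Prob(|Z|>R)\ge\eps^{\mu+\delta/2}L^{-C}$. So \eqref{eq:final} is eventually positive, which contradicts \eqref{eq:tangent}.
\end{IEEEproof}

\section{Proof to Theorem~\ref{thm:snr}}\label{sec:pf3}
We return to the notation of Section~\ref{sec:pre}, with any $\nu>0$.
\begin{IEEEproof}
The left side of \eqref{eq:C} is $(\nu+2-D)(D+2)W$, and its right side is at least $W^2$. By Lemma~\ref{lem:ode}, $(D+2)W\ge0$. By \eqref{eq:bruijn}, $W=(\nu-D)(1-u)$, so a second use of Lemma~\ref{lem:ode} gives $(D+2)(1-u)\ge0$. Thus $e^{2r}(1-u)$ is nondecreasing in $r$.

Now put $t=e^{-2r}$. Then $I(X;\sqrt tX+Z)=H(r)-r-h(Z)$. Its derivative in $t$ is $\frac12e^{2r}(1-u)$, which is nonincreasing in $t$.
\end{IEEEproof}

\section{Concavity of $h(\sqrt tX+\sqrt{1-t}Z)$}\label{sec:cov}
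The scaling argument of Cheng and Geng \cite{CG} transfers our results to the covariance-preserving transformation. We give it in a form that needs no derivatives.

\begin{Corollary}\label{cor:cov}
(a) If $Z$ is Student with $\nu\le2$ and $h(X+Z)<\infty$, then $h(\sqrt tX+\sqrt{1-t}Z)$ is concave on $(0,1)$.

(b) Let $Z$ be nonconstant with a finite moment of some order greater than two. If $h(\sqrt tX+\sqrt{1-t}Z)$ is concave on $(0,1)$ for every $X$ with finite variance and finite entropy, then $Z$ is Gaussian.
\end{Corollary}
\begin{IEEEproof}
For $x,y>0$, let $F(x,y)=N(\sqrt xX+\sqrt yZ)=xN(X+\sqrt{y/x}\,Z)$. This function is positive and homogeneous of degree one. It is concave if and only if $F(1,\cdot)$ is. Part (a) follows from Theorem~\ref{thm:student} by taking logarithms.

In (b), apply the hypothesis to all positive multiples of $X$. By homogeneity, $\log F$ is concave on every line of negative slope. It is therefore continuous, and also concave on lines parallel to the axes. Since $F(x,y)\ge xN(X)$, it follows that $F$ is nondecreasing in each variable. Two points of $\{F=1\}$ thus cannot be joined by a segment of finite positive slope, so $F\ge1$ on the segment between them. By homogeneity $F$ is superadditive, hence concave, and Theorem~\ref{thm:converse} applies.
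\end{IEEEproof}

Student laws are Gaussian scale mixtures. So \cite{EG} gives the conclusion of (a) for every $\nu$ when $X$ is also such a mixture. Corollary~\ref{cor:cov} shows that this condition on $X$ can be dropped exactly when $\nu\le2$.

\section{Further Discussion}\label{sec:further}
Theorem~\ref{thm:student} extends to memoryless channels of any block length.

\begin{Corollary}\label{cor:vector}
Let $\mathbf Z\in\mathbb R^d$ have independent Student coordinates with degrees of freedom $\nu_i\in(0,2]$. Let $\mathbf X\in\mathbb R^d$ be independent of $\mathbf Z$, with $\E\log(1+|\mathbf X|)<\infty$. Then $\exp\bigl(\frac2dh(\mathbf X+\sqrt t\,\mathbf Z)\bigr)$ is concave in $t>0$.
\end{Corollary}
\begin{IEEEproof}
Let $Y_i=X_i+e^{r_i}Z_i$ and $H(r_1,\dots,r_d)=h(\mathbf Y)$. Proposition~\ref{prop:reg} and \eqref{eq:pde} hold for the joint density $f$ in each pair $(y_i,r_i)$. Define $D_i,\p_i,a_i,b_i$ accordingly, and put $u_i=D_iH$ and $G^{(i)}=\av{a_i^2+b_i^2}$.

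Given $(Y_j)_{j\ne i}$, the variable $X_i$ is independent of $Z_i$, and its law does not depend on $r_i$. Apply Lemma~\ref{lem:bruijn} and Theorem~\ref{thm:student} conditionally. The conditional quantities $u$ and $u'$ are uniformly bounded, so we may average. With Jensen's inequality,
\begin{equation*}
u_i=\int_0^\infty e^{-\nu_ix}G^{(i)}(\dots,r_i+x,\dots)\dd x,\qquad D_iu_i\le2u_i(1-u_i).
\end{equation*}
For $j\ne i$, both $fa_i$ and $fb_i$ solve \eqref{eq:pde} in $(y_j,r_j)$. By \eqref{eq:bochner} in the Appendix, $(D_j-\nu_j)D_jG^{(i)}\ge0$. Lemma~\ref{lem:ode} gives $D_jG^{(i)}\le0$, and hence $D_ju_i\le0$. Along the diagonal $r_1=\dots=r_d$, the mean $\bar u=\frac1d\sum_iu_i$ therefore satisfies $\bar u'\le2\bar u(1-\bar u)$. We conclude by \eqref{eq:goal} with $H/d$ in place of $H$.
\end{IEEEproof}

We have not classified all Costa noises. Theorem~\ref{thm:converse} does not cover a noise with finite variance and no moment of higher order, since Case 2 of its proof needs $\beta>2$. Among noises of infinite variance we have treated only the Student family. The symmetric stable laws other than the Gaussian and the Cauchy are natural cases to decide next, as are the rotation invariant Student laws in $\mathbb R^d$.

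\section{Conclusion}\label{sec:concl}
Costa's EPI characterizes the Gaussian among nonconstant noises with a finite moment of order greater than two. With heavier tails it does not: every Student noise of infinite variance satisfies the same inequality. For these noises an elliptic equation takes the place of the heat equation, and the inequality follows from a bound on the growth of the combined Fisher information about location and scale.

\appendix
\subsection{Proof to Lemma~\ref{lem:sos}}\label{app:sos}
\begin{IEEEproof}
Put $M=\av{a^2b}$ and $M_3=\av{b^3}$. By \eqref{eq:rules} and \eqref{eq:DaDb},
\begin{equation}\label{eq:first}
G_1'=2G_1+2\av{a\p b}+M,\qquad G_2'=2G_2-2\av{bK}+M_3 .
\end{equation}
Combining this with the first rule in \eqref{eq:rules} for $F=a$ and $F=ab$, we find
\begin{gather}
\av{\p a}=-G_1,\qquad \av K=G_2,\qquad \av{a\p b}=-\frac{P+M}2,\qquad \av{b\p a}=\frac{P-M}2,\label{eq:m1}\\
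\av{bK}=\frac{P+M}2+M_3-mG_2,\qquad 2P+M+M_3=2G_1+2\nu G_2-G' .\label{eq:m2}
\end{gather}

Let $\mathcal AF=f^{-1}(D^2-\nu D+\p^2)(fF)$. By \eqref{eq:pde}, $\mathcal AF=D^2F+\p^2F+(2b-\nu)DF+2a\p F$. Therefore
\begin{equation}\label{eq:bochner}
\av{F^2}''-\nu\av{F^2}'=\av{\mathcal A(F^2)}=2\av{F\mathcal AF+(DF)^2+(\p F)^2}.
\end{equation}
Since $\p f/s$ is the $y$-derivative of $f$, it solves \eqref{eq:pde}, so $\mathcal A(a/s)=0$. Also $D(a/s)=\p b/s$. Taking $F=a/s$ gives
\begin{equation*}
\mathcal SG_1=2\av{(\p a)^2+(\p b)^2}.
\end{equation*}
The left side equals $(\nu+2)P-P'$, so $P\ge0$ by Lemma~\ref{lem:ode}.

Applying $D$ to \eqref{eq:pde} gives $\mathcal Ab=-2\p^2f/f=-2(K-b^2+mb)$. Taking $F=b$ in \eqref{eq:bochner},
\begin{equation*}
G_2''-\nu G_2'=2\av{(\p b)^2+K^2}-8\av{bK}+4M_3+(2-4m)G_2 .
\end{equation*}
By \eqref{eq:first}, this says that $\mathcal SG_2=2\av{(\p b)^2+K^2}-2mG_2$. Adding the two results,
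\begin{equation}\label{eq:master}
\tfrac12\mathcal SG=\av{(\p a)^2+2(\p b)^2+K^2}-mG_2 .
\end{equation}

By \eqref{eq:m1} and \eqref{eq:m2}, the average of the three squares in \eqref{eq:sos1} expands to
\begin{align*}
&\av{(\p a)^2+2(\p b)^2+K^2}-G_1^2-G_2^2-4(\ell-j)P-2j(2P+M+M_3)\\
&\qquad+2\ell^2G_1+\bigl[(2\ell-j)^2+j^2+2mj\bigr]G_2 .
\end{align*}
Substituting \eqref{eq:master} and the last identity in \eqref{eq:m2} proves \eqref{eq:sos1}.

For \eqref{eq:sos2}, differentiate the posterior mean $\hat\omega$, whose weights are proportional to $k_r(y-x)$. By \eqref{eq:omega},
\begin{equation*}
(D+i\p)\hat\omega=\E[\omega^2-\omega\mid Y=y]+p\,\E[(\omega-\hat\omega)^2\mid Y=y].
\end{equation*}
Hence $\Xi=(D+i\p+1)(p\hat\omega)$. Since $p\hat\omega=b-\frac m2+ia$, \eqref{eq:DaDb} and \eqref{eq:v} give
\begin{equation*}
\Xi=2b-K-\p a-\frac m2+2i(\p b+a),\qquad \nu-p^2v=K-\p a .
\end{equation*}
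Consequently,
\begin{align*}
\av{(\nu-p^2v)^2+|\Xi|^2}-\frac{m^2}4={}&2\av{(\p a)^2+2(\p b)^2+K^2}-4\av{bK+b\p a-2a\p b}\\
&+4G+m(G_2-G_1).
\end{align*}
By \eqref{eq:m1} and \eqref{eq:m2}, $\av{bK+b\p a-2a\p b}=2G+mG_2-G'$. With \eqref{eq:master}, the right side becomes $\mathcal SG+4G'-(4+m)G$, which is the left side of \eqref{eq:sos2}.
\end{IEEEproof}

\subsection{Proof to Lemma~\ref{lem:barrier}}\label{app:barrier}
\begin{IEEEproof}
Write $g=Q(z)$, and let $z$ evolve by $\dot z=2z(1-z)$. Then $\dot g=\Phi(g)$, $\ddot g=\Phi(g)\Phi'(g)$ and $\Gamma=-\dot\kappa$. The logarithmic derivatives of the two factors of $Q(z)=z(2z-2+\nu)$ are
\begin{equation*}
\alpha=2(1-z)\in(0,2),\qquad x=\frac{2z\alpha}{2z-2+\nu}\ge\alpha .
\end{equation*}
So $\kappa=\alpha+x$, $\dot\alpha=-\alpha(2-\alpha)$ and $\dot x=x(2\alpha-2-x)$.

(i) These formulas give $\Gamma=(2-\alpha)\kappa+x(x-\alpha)=2\kappa-\kappa^2+2x^2$. The first expression is positive. The second is at least $2\kappa-\kappa^2/2$, because $x\ge\kappa/2$.

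(ii) Put $d=(x-\alpha)/2\ge0$. Then $1+d=\nu z/(2z-2+\nu)$ and $z=1-\kappa/4+d/2$. For $\kappa\le4$,
\begin{equation*}
\frac g\nu=\frac{z^2}{1+d}\ge\frac{(1-\kappa/4)^2+d(1-\kappa/4)}{1+d}\ge(1-\kappa/4)^2 .
\end{equation*}

(iii) Put $n=\nu+2\in(2,4]$ and $w=1-z\in(0,\nu/2)$. Then $\nu-g=nw-2w^2$ and $\dot w=-2w(1-w)$. Differentiating twice,
\begin{equation*}
\ddot g-\nu\dot g+2n(\nu-g)=2(n+2)(n+4)w^2-16(n+4)w^3+48w^4 .
\end{equation*}
Let $y=4/n\ge1$ and $C=2(n+2)(n+4)/n^2=(2+y)(1+y)\ge6$. Then $C(\nu-g)^2$ exceeds the last display by
\begin{equation*}
\frac{8(n+4)\nu}{n}w^3+(4C-48)w^4\ge16\nu w^3-24w^4>0 .
\end{equation*}
Finally, $\rho=1+4/(n-1)\ge1+4y/3$, so
\begin{equation*}
1+\frac{37}{40}\rho^2-C\ge\frac{29}{45}y^2-\frac8{15}y-\frac3{40}\ge\Bigl(\frac19-\frac3{40}\Bigr)y^2>0 .
\end{equation*}
\end{IEEEproof}

\subsection{Proof to Lemma~\ref{lem:expand}}\label{app:expand}
We bound ratios of derivatives by writing them as conditional expectations, as in \cite{Costa} and \cite[Prop.~2]{CG}.
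\begin{IEEEproof}
For $0\le\theta\le1$, let $g_\theta(y)=\E g(y-\theta U)$ be the density of $Y_\theta=X+\theta U$. Then
\begin{equation*}
T_j:=\frac1{g_\theta}\frac{\p^jg_\theta}{\p\theta^j}=\E[(-U)^j\xi_j(X)\mid Y_\theta=y].
\end{equation*}
The $j$-th derivative of $-g_\theta\log g_\theta$ in $\theta$ is $-g_\theta T_j(1+\log g_\theta)$ plus a fixed linear combination of products $g_\theta\prod_iT_{j_i}$, each with at least two factors and $\sum_ij_i=j$. By Jensen's inequality, $|\log g_\theta(y)|\le C(1+y^2)$. By the H\"older and Jensen inequalities,
\begin{equation}\label{eq:holder}
\int g_\theta\prod_i|T_{j_i}|\dd y\le\E|U|^j\prod_i\bigl(\E|\xi_{j_i}(X)|^{j/j_i}\bigr)^{j_i/j}.
\end{equation}
So all these terms are integrable in $(y,\theta)$. We may thus apply Taylor's formula in $\theta$ for each $y$, with integral remainder of order $k$, and then integrate in $y$. One integration by parts gives
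\begin{equation}\label{eq:logterm}
-\int g_\theta T_j(1+\log g_\theta)\dd y=\E\bigl[(-U)^j\xi_{j-1}(X)\,\E[\xi_1(X)\mid Y_\theta]\bigr].
\end{equation}
For $j=k$, \eqref{eq:holder} and the Cauchy--Schwarz inequality in \eqref{eq:logterm} give the stated bound on the remainder. At $\theta=0$ we have $T_j=(-1)^j\,\E U^j\,\xi_j$, and $T_1=0$. This gives the stated form of the Taylor coefficients. The partitions with one part come from \eqref{eq:logterm}.
\end{IEEEproof}

\subsection{Proof to Lemma~\ref{lem:peak}}\label{app:peak}
\begin{IEEEproof}
Let $S(R)=\E(Z^2-R^2)_+$. This function is continuous, with right derivative $-2R\,\Prob(|Z|>R)$. Since $\E|Z|^\mu<\infty$, we have $R^{\mu-2}S(R)\to0$. There are arbitrarily large $R_1$ with $S(R_1)\ge R_1^{2-\mu'}$. Otherwise $\Prob(|Z|>2R)\le S(R)/(3R^2)\le R^{-\mu'}$ for all large $R$, which would force $\beta\ge\mu'$.

For such an $R_1$, let $R$ maximize $x^{\mu-2}S(x)$ over $x\ge R_1$. The right derivative at $R$ is nonpositive, so
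\begin{equation*}
(\mu-2)S(R)\le2R^2\,\Prob(|Z|>R).
\end{equation*}
Since $\E[Z^2;|Z|>R]=S(R)+R^2\,\Prob(|Z|>R)$, the second inequality of the lemma follows. The first follows from $R^{\mu-2}S(R)\ge R_1^{\mu-\mu'}\ge R^{\mu-\mu'}$.
\end{IEEEproof}

\end{document}
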